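\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Fmix}{F_{\text{mix}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\osc}{osc}

\title{Exact and optimal approximate exponential family representations of overlapping mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures make flexible priors, and exponential families make variational inference tractable. Spence (2020) showed that the two are compatible when the components have disjoint supports: mixtures of $K$ such exponential families, with $m$ free parameters in total, form an exponential family. Here I treat arbitrary supports. I give a necessary and sufficient condition for the mixtures to form an exponential family, the exact number of sufficient statistics required, and a criterion for the family to be non-curved. I then show that an approximate version holds for any overlap. If the component parameters range over compact subsets of the interiors of their natural parameter spaces, one exponential family with $O(\log^{2m}(1/\epsilon))$ statistics comes within Kullback-Leibler divergence $\epsilon$ of every mixture, and the exponent $2m$ is optimal. For $K$ fixed components I also determine the constant: in the worst case, the number of statistics needed is asymptotic to $\frac{K}{(K-1)!}\big(\frac{\log(1/\epsilon)}{2\pi}\big)^{2K-2}$. The lower bounds hold against all exponential families, and the upper bounds are attained by non-overlapping mixtures.
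\end{abstract}

\section{Introduction}
Much of approximate Bayesian inference is organized around exponential families. In a conditionally conjugate model, mean field variational inference (VI) reduces to updating finitely many natural parameters \cite{blei}, and the number of sufficient statistics determines the size of each update. Mixtures usually fall outside this framework. Spence \cite[Theorem~1]{spence} identified a useful exception by proving that mixtures of exponential families with pairwise disjoint supports form an exponential family. This covers spike-and-slab priors whose spike is a point mass. It does not say whether disjointness is needed, or what remains true without it.

The closest exact results concern finite sample spaces. Mixtures with disjoint supports appear there in \cite{rauh,mra}. Mat\'u\v{s} and Ay \cite{matus}, Nagaoka \cite{nagaoka}, and Ohara and Ishi \cite{ohara} characterized the exponential families that are also convex or linear families, which turn out to be mixtures of fixed distributions with disjoint supports. Mont\'ufar \cite{montufar} studied how many components are needed for mixtures from one discrete exponential family to fill another. These results do not classify mixtures of parametric components on general spaces, and such mixtures need not form a convex set.

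Approximation by exponential families is also well studied. Barron and Sheu \cite{barron} expand smooth log-densities in polynomials, splines, or trigonometric series. Polynomial statistics have been used for generalized linear models \cite{huggins} and for Gaussian mixtures \cite{nielsen}. Rauh \cite{rauh} asked for the smallest exponential family that approximates every distribution on a finite set. I know of no earlier matching upper and lower bounds for the corresponding question about overlapping mixtures.

Here, I remove the assumption on the supports from Spence's theorem in two ways. Theorem~\ref{thm:exact} characterizes the overlaps for which the conclusion holds exactly. Theorems~\ref{thm:rate} and~\ref{thm:sharp} allow any overlap and give the optimal worst-case number of statistics for the conclusion to hold up to a prescribed error.

Section~\ref{sec:motivation} illustrates the problem, Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:examples} applies them. The proofs are in the Appendix.

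\section{A Motivating Example}
\label{sec:motivation}
Fix $0\le\sigma_0<\sigma_1$ and consider the priors
\begin{equation}
w\,\mathcal N(0,\sigma_1^2)+(1-w)\,\mathcal N(0,\sigma_0^2),\qquad 0<w<1. \label{eq:spike}
\end{equation}
When $\sigma_0=0$ the spike is a point mass, and by \cite{spence} these priors form an exponential family with the single statistic $\I\{x=0\}$. It is also common to take $\sigma_0$ small and positive \cite{george}, so that negligible effects need not be exactly zero. Spence showed that mean field VI with an auxiliary label can then behave badly. One would like to dispense with the label and treat Equation~\ref{eq:spike} as an exponential family directly.

The log-density is, up to terms that cause no difficulty, $\log(1+e^{a+t(x)})$, where $a$ depends on $w$ and $t(x)$ is a multiple of $x^2$. As $a$ varies these functions span an infinite-dimensional space, so no finite list of statistics is exact. They are analytic in $t$, however, so a short list should be nearly exact. The results below show that the smallest number of statistics achieving Kullback-Leibler (KL) error $\epsilon$ for all $w$ is
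\begin{equation}
(1+o(1))\left(1-\frac{\sigma_0^2}{\sigma_1^2}\right)\left(\frac{\log(1/\epsilon)}{2\pi}\right)^2 \label{eq:spikelaw}
\end{equation}
as $\epsilon\downarrow0$, for each fixed $\sigma_0>0$.

\section{Overlapping exponential families}
\label{sec:theory}
Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite measure $\mu$, and let $K\ge2$. The component family $F_k$ consists of the densities
\[
f_{k,\eta}(x)=h_k(x)\exp\{\ip{\eta}{T_k(x)}-A_k(\eta)\},\qquad \eta\in\Theta_k\subseteq\R^{d_k},
\]
where $\Theta_k$ has non-empty interior. The case $d_k=0$ is a single fixed distribution. The support is $\mathcal S_k=\{h_k>0\}$. I set $T_k=0$ off $\mathcal S_k$ and assume $\mathcal X=\bigcup_k\mathcal S_k$. Define
\[
\Fmix=\Big\{\sum_{k=1}^K w_kf_{k,\eta_k}: w_k>0,\ \sum_kw_k=1,\ \eta_k\in\Theta_k\Big\},
\]
and put $n=K-1$ and $m=n+\sum_kd_k$. Zero weights can change the support, so I regard them as limit points.

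A set of distributions is an \emph{exponential family} if its members can be written as $\exp\{\ip{\zeta}{S}-A(\zeta)\}\mu_0$ for a common measure $\mu_0$ and statistic $S:\mathcal X\to\R^d$. The least such $d$ is its \emph{order}, which is infinite if there is none. The family is \emph{non-curved} if, in a representation with this least $d$, its natural parameters $\zeta$ form a set with non-empty interior.

Let $\mathcal P_k$ be the set of points that lie only in $\mathcal S_k$, and let $\mathcal O$ be the set of points that lie in at least two supports. Let $U_k$ be the space of affine functions $u$ on $\R^{d_k}$ with $u(T_k)=0$ almost everywhere on $\mathcal P_k$. Then $r_k=d_k+1-\dim U_k$ is the dimension of the span of $1$ and the coordinates of $T_k$ on $\mathcal P_k$. With $h=\sum_kh_k$, define the \emph{type} of $x\in\mathcal O$ to be
\[
\big(h_k(x)/h(x),\,T_k(x)\big)_{k=1}^K .
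\]
Let $N\in\{0,1,\ldots,\infty\}$ be the least number of types that remain after a null set is deleted from $\mathcal O$. If $N<\infty$, write these types as $(b_{jk},\tau_{jk})_{k=1}^K$ for $j\le N$, and let $\mathcal C_j$ be the set of points of type $j$.

\begin{theorem}
\label{thm:exact}
For arbitrary supports, the following hold.
\begin{enumerate}
\item[(a)] The order of $\Fmix$ is $N+\sum_kr_k-1$. In particular, $\Fmix$ is an exponential family if and only if $N<\infty$.
\item[(b)] If $N<\infty$, one may take base measure $h\mu$, sufficient statistics $\I_{\mathcal P_k}T_k$, $\I_{\mathcal P_k}$, $\I_{\mathcal C_j}$, and corresponding natural parameters
\[
\eta_k,\qquad \alpha_k=\log w_k-A_k(\eta_k),\qquad \lambda_j=\log\sum_kb_{jk}e^{\alpha_k+\ip{\eta_k}{\tau_{jk}}}.
\]
Removing affine dependencies among these statistics gives a representation of least dimension.
\item[(c)] If $N<\infty$, then $\Fmix$ is non-curved if and only if, for some $\eta\in\prod_k\Theta_k$, the vectors
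\[
\big(b_{jk}e^{\ip{\eta_k}{\tau_{jk}}}u(\tau_{jk})\big)_{j=1}^N,\qquad k\le K,\ u\in U_k,
\]
span $\R^N$.
\end{enumerate}
\end{theorem}

Spence's theorem is the case $N=0$. Part (a) also gives its converse for the usual continuous families. If each $T_k$ has an atomless law under $F_k$, then any overlap of positive measure has infinitely many types. In that case $\Fmix$ is an exponential family exactly when the supports are disjoint up to null sets.

When $N=\infty$, the natural question is how many statistics are needed for a given accuracy. Let $D(p,q)$ be any one of $\KL(p\|q)$, $\KL(q\|p)$, or the squared Hellinger distance $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$. Define $d(\epsilon)$ to be the least order of an exponential family $\mathcal E$ such that every $p\in\Fmix$ has $D(p,q)\le\epsilon$ for some $q$ in the total variation closure of $\mathcal E$. Taking the closure permits zero weights, as in \cite{spence}. The base measure and statistics of $\mathcal E$ are unrestricted and may depend on $\epsilon$. The next two theorems hold for all three choices of $D$. Throughout, $L=\log(1/\epsilon)$ and $\epsilon\downarrow0$.

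\begin{theorem}
\label{thm:rate}
Suppose that each $\Theta_k$ is a compact subset of the interior of $\{A_k<\infty\}$. Then, for arbitrary supports,
\[
d(\epsilon)=O(L^{2m}).
\]
For every $K\ge2$ and $d_1,\ldots,d_K\ge0$, there are such families and a constant $c>0$ with $d(\epsilon)\ge cL^{2m}$ for all small $\epsilon$.
\end{theorem}

The theorem needs no smoothness of $h_k$ or $T_k$, no bound on likelihood ratios, and no lower bound on the weights.

For fixed components $f_1,\ldots,f_K$ the leading constant can be found as well. Fix any constants $\kappa_1,\ldots,\kappa_n$, and on $\bigcap_k\mathcal S_k$ define $t(x)\in\R^n$ by $t_k=\log(f_k/f_K)-\kappa_k$. The \emph{overlap measure} $\omega$ is the image of $(\min_kf_k)\mu$ under $t$. Let $P\subset\R^n$ be a compact convex set with non-empty interior that contains the origin, possibly on its boundary. Write $|P|$ for its volume and $V(t)=\inf\{r>0:t\in rP\}\in[0,\infty]$ for its gauge.

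\begin{theorem}
\label{thm:sharp}
Suppose that $F_k=\{f_k\}$ for every $k$.
\begin{enumerate}
\item[(a)] If $\int e^{V}d\omega<\infty$, then $d(\epsilon)\le\big(|P|/n!+o(1)\big)(L/2\pi)^{2n}$.
\item[(b)] If $\omega(dt)\ge ce^{-V(t)}dt$ for some $c>0$, then $d(\epsilon)\ge\big(|P|/n!-o(1)\big)(L/2\pi)^{2n}$.
\item[(c)] For any $K$ distributions,
\[
d(\epsilon)\le\left(\frac{K}{(K-1)!}+o(1)\right)\left(\frac{L}{2\pi}\right)^{2K-2},
\]
and for every $K$ there are distributions for which equality holds.
\end{enumerate}
\end{theorem}

The constant has a simple interpretation. The region where $t(x)\approx y$ has overlap mass about $e^{-V(y)}$. There, the log-density has Fourier coefficients of squared size about $e^{-\pi\|\xi\|_*}$ at frequency $\xi$, for a norm defined in Appendix~\ref{app:sharp}. One statistic is needed for each volume $(2\pi)^n$ of pairs $(y,\xi)$ for which the product exceeds $\epsilon$. Counting dimensions by such volumes is classical for linear operators \cite{widom,landau}; see \cite{hitrik} for exponentially small singular values and \cite{beckermann} for related rank bounds for Cauchy matrices. The additional difficulty here is that closeness of distributions gives no control of log-densities on sets of small probability. Appendix~\ref{app:lower} avoids those sets by using a randomly shifted lattice.

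\section{Worked examples}
\label{sec:examples}
\subsection{Gaussian Spike and Slab}
In Equation~\ref{eq:spike} with $\sigma_0>0$, let $f_1$ be the slab and $f_2$ the spike. Their ratio has an atomless law, so $N=\infty$. Put $\lambda=1-\sigma_0^2/\sigma_1^2$ and $\kappa_1=\log(\sigma_0/\sigma_1)$, so that $t(x)=\lambda x^2/(2\sigma_0^2)$. Since $(\sigma_0/\sigma_1)f_2\le\min(f_1,f_2)\le f_2$, the density of $\omega$ is within constant factors of $t^{-1/2}e^{-t/\lambda}$ on $t>0$. For $P=[0,r]$, Theorem~\ref{thm:sharp}(a) applies whenever $r>\lambda$, and Theorem~\ref{thm:sharp}(b) applies whenever $0<r<\lambda$. This proves Equation~\ref{eq:spikelaw}.

\subsection{Exact Families with Overlap}
A spike of positive width can be treated exactly if the slab is flat above it. Take the uniform distribution on $[-1,1]$ and the slabs proportional to $\exp\{-\eta(|x|-1)_+^2\}$ with $\eta>0$. Then $N=1$, $(r_1,r_2)=(0,2)$, and $U_1$ contains the constants, so $\Fmix$ is non-curved of order two. The same calculation recovers the familiar case of the zero-inflated Poisson.

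Overlap can also force curvature. For the uniform distributions on $[0,2]$ and $[1,3]$, one has $N=1$, $(r_1,r_2)=(1,1)$, and $U_1=U_2=\{0\}$. Their mixtures form a curved family of order two.

\section{Discussion}
Non-overlapping mixtures are optimal in all three theorems. Whenever $\Fmix$ is an exponential family, its minimal statistics are those of a non-overlapping mixture on the sets $\mathcal P_k$ and $\mathcal C_j$. The families that attain the upper bounds in Theorems~\ref{thm:rate} and~\ref{thm:sharp} are also non-overlapping mixtures, and the lower bounds show that other exponential families cannot improve on them.

Conjugacy can be retained at little cost. If all log-likelihoods lie in a fixed finite-dimensional space, adding that space to the statistics makes the approximating family conjugate and raises its order by a constant. Moreover, if priors satisfy $\KL(p\|q)\le\epsilon$, the chain rule bounds the KL divergence between their posteriors by $\epsilon$, on average over data generated under $p$.

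There are limitations. The approximating families need not have closed-form log-partitions, and I have not tested them numerically. The exponent in Theorem~\ref{thm:rate} is a worst case, and I determine the leading constant only for fixed components. Finally, Theorem~\ref{thm:exact}(c) does not decide when the mixtures fill the entire natural parameter space, a question that includes the decomposition problem of \cite{montufar}.

\section*{Broader Impact}
These results are mathematical. In applications, a small divergence between priors controls posterior error only on average, so conclusions drawn from rare observations should be checked separately.

\appendix
\section{Proof of Theorem~\ref{thm:exact}}
For $\theta=(\alpha,\eta)\in\R^K\times\prod_k\Theta_k$, put
\[
\Lambda_\theta(x)=\log\sum_k\frac{h_k(x)}{h(x)}e^{\alpha_k+\ip{\eta_k}{T_k(x)}}.
\]
These are exactly the functions $\log(p/h)+\text{constant}$ with $p\in\Fmix$.

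\begin{lemma}
\label{lem:indep}
If $x_1,\ldots,x_J\in\mathcal O$ have distinct types and $\sum_j\gamma_j\Lambda_\theta(x_j)$ is an affine function of $\theta$, then every $\gamma_j$ is zero.
\end{lemma}
\begin{proof}
Write the types as $(b_{jk},\tau_{jk})_k$, and let $c_j(\eta)=(b_{jk}e^{\ip{\eta_k}{\tau_{jk}}})_k\in\R^K$. For $i\ne j$, the vectors $c_i$ and $c_j$ are proportional only if they have the same support $I$ and
\[
\log(b_{ik}/b_{jk})+\ip{\eta_k}{\tau_{ik}-\tau_{jk}}
\]
is the same for all $k\in I$. Suppose this held for all $\eta$. Since $|I|\ge2$ and the $\eta_k$ vary independently, it would follow that $\tau_i=\tau_j$, and then that $b_i=b_j$ because both sum to one. The types are distinct, so proportionality confines $\eta$ to a proper, possibly empty, affine subspace. Fix $\eta\in\prod_k\Theta_k$ outside these finitely many subspaces.

With $v_k=e^{\alpha_k}$, the hypothesis reads $\sum_j\gamma_j\log\ip{c_j}{v}=\beta_0+\sum_k\beta_k\log v_k$. Differentiating along $\mathbf 1=(1,\ldots,1)$ gives the identity of rational functions
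\[
\sum_j\gamma_j\frac{\ip{c_j}{\mathbf 1}}{\ip{c_j}{v}}=\sum_k\frac{\beta_k}{v_k}.
\]
The hyperplanes $\ip{c_j}{v}=0$ are distinct, and none is a coordinate hyperplane. No other term can cancel a pole along the $j$th, so $\gamma_j=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Following Dynkin \cite{dynkin}, let $W$ be the span of the differences $\Lambda_\theta-\Lambda_{\theta'}$, modulo null sets. It contains the constants. In any exponential representation, $1$ and the coordinates of $S$ span a space containing $W$. Conversely, a finite basis of $W$ that includes $1$ gives a representation, with a fixed member of $\Fmix$ as base measure. Thus the order is $\dim W-1$, and in a representation of least dimension $(1,S)$ is a basis of $W$.

Suppose that $N=\infty$ and $\dim W=d<\infty$. Fix $\theta_0$ and a countable dense set of parameters. Outside a single null set, the corresponding differences $\Lambda_\theta-\Lambda_{\theta_0}$ are pointwise linear combinations of $d$ fixed functions. Choose $d+1$ points of distinct types outside this null set. Some non-zero $\gamma$ makes $\sum_j\gamma_j\Lambda_\theta(x_j)$ constant on the dense set, and hence for all $\theta$ by continuity. This contradicts Lemma~\ref{lem:indep}.

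Now suppose that $N<\infty$. Each $\mathcal C_j$ has positive measure by the minimality of $N$, and almost everywhere
\[
\Lambda_\theta=\sum_k\I_{\mathcal P_k}\big(\alpha_k+\ip{\eta_k}{T_k}\big)+\sum_j\lambda_j(\theta)\I_{\mathcal C_j}.
\]
This is the representation in (b). Its statistics span a space $W^*\supseteq W$ of dimension $N+\sum_kr_k$. A linear functional on $W^*$ that vanishes on $W$ is constant on the functions $\Lambda_\theta$. By Lemma~\ref{lem:indep} it vanishes on each $\I_{\mathcal C_j}$. Varying $\alpha_k$ and $\eta_k$ then shows that it vanishes on the other statistics. Hence $W=W^*$, which proves (a) and (b).

Part (c) is a tangent space calculation, as in Terracini's lemma for secant varieties. The family is non-curved exactly when the image of $\theta\mapsto\Lambda_\theta$ has interior in $W$. This map extends analytically to $\R^{m+1}$. If its differential is onto at no parameter, then the image is null by Sard's theorem. If it is onto at some parameter, then by analyticity it is onto at an interior parameter, and the image has interior.

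A tangent direction is a tuple $(u_1,\ldots,u_K)$ of affine functions. The differential sends it to $u_k(T_k)$ on $\mathcal P_k$ and to
\[
e^{-\lambda_j}\sum_ke^{\alpha_k}b_{jk}e^{\ip{\eta_k}{\tau_{jk}}}u_k(\tau_{jk})
\]
on $\mathcal C_j$. The part on the sets $\mathcal P_k$ is onto, with kernel $\bigoplus_kU_k$. The differential is therefore onto exactly when the second part maps this kernel onto $\R^N$. The positive factors $e^{-\lambda_j}$ and $e^{\alpha_k}$ do not affect the rank.
\end{proof}

\section{Proof of the upper bound in Theorem~\ref{thm:rate}}
\label{app:upper}
Since $H^2$ is at most either KL divergence, I prove upper bounds for both KL divergences and lower bounds for $H^2$. An error of $O(\epsilon)$ suffices, because rescaling $\epsilon$ only adds a constant to $L$. Implied constants never depend on $\epsilon$ or on the mixture being approximated. Write $\lse(u)=\log\sum_ke^{u_k}$ and $\osc(u)=\max_ku_k-\min_ku_k$.

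\begin{lemma}
\label{lem:analytic}
(i) The function $\lse$ extends holomorphically to $\{v:\osc(\operatorname{Im}v)<\pi\}$. For real $u$ and $\osc(\operatorname{Im}v)\le\beta<\pi$,
\[
|\lse(u+v)-\lse(u)|\le2\|v\|_\infty+\log\sec(\beta/2).
\]
(ii) Let $G(z)=\lse(u+\mathbf Mz)$, where $u$ is any real vector and $\mathbf M$ lies in a fixed bounded set of real matrices. There is a fixed $s_0>0$ such that, on every cube of side $s_0$, Taylor polynomials of degree $\lceil L\rceil$ approximate $G$ with absolute error $O(\epsilon)$ and $e^{-G}$ with relative error $O(\epsilon)$.
\end{lemma}
\begin{proof}
The ratio $\sum_ke^{u_k+v_k}/\sum_ke^{u_k}$ is a convex combination of the numbers $e^{v_k}$, which lie in a sector of angle $\beta$. Its argument lies between the extreme values of $\operatorname{Im}v_k$. Its modulus lies between $\cos(\beta/2)e^{-\|v\|_\infty}$ and $e^{\|v\|_\infty}$. This proves (i). It follows that $G-G(z_0)$ and $e^{G(z_0)-G}$ are uniformly bounded on a complex ball of fixed radius about any real $z_0$, and Cauchy's estimates give (ii).
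\end{proof}

Let $\bar f_k=\max_{\eta\in\Theta_k}f_{k,\eta}$ and $\bar f=\max_k\bar f_k$, so that $p\le\bar f$ for all $p\in\Fmix$. A neighborhood of $\Theta_k$ lies in the convex hull of finitely many points of $\{A_k<\infty\}$. Hence, for some $c_0>0$,
\begin{equation}
\int\bar f_k\,e^{c_0|T_k|}\,d\mu<\infty. \label{eq:tail}
\end{equation}
Partition $\mathcal X$ into finitely many cells $Q$, and give each a finite-dimensional space $W_Q$ of functions that contains the constants. Let $\mathcal E$ consist of the densities proportional to $\bar fe^v$ with $v|_Q\in W_Q$ for every $Q$. This is a non-overlapping mixture of exponential families, and its order is less than $\sum_Q\dim W_Q$.

\begin{lemma}
\label{lem:cells}
Fix $p\in\Fmix$. Suppose that each cell is either \emph{fitted}, meaning that for some $v_Q\in W_Q$ the error $E=v_Q-\log(p/\bar f)$ satisfies $|E|\le1$ on $Q$, or \emph{discarded}, with $p\le b_Q\bar f$ on $Q$ for a constant $b_Q>0$. If
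\[
\Delta:=\sum_{\text{fitted}}\int_QpE^2\,d\mu+\sum_{\text{discarded}}b_Q\int_Q\bar f\,d\mu\le\frac12,
\]
then the closure of $\mathcal E$ contains $q$ and $q'$ with $\KL(p\|q)\le\Delta$ and $\KL(q'\|p)\le6\Delta$.
\end{lemma}
\begin{proof}
Let $\tilde q$ equal $pe^E$ on fitted cells and $b_Q\bar f$ on discarded cells, and let $Z=\int\tilde q$. Since $\log Z\le Z-1$ and $e^E-1-E\le E^2$,
\[
\KL(p\|\tilde q/Z)\le\int\big(p\log(p/\tilde q)-p+\tilde q\big)\le\Delta.
\]
For the other direction, set $\tilde q=0$ on discarded cells. Then $\tilde q/Z$ lies in the closure of $\mathcal E$, and $Z\ge1/(2e)$. Since $-Z\log Z\le1-Z$ and $Ee^E-e^E+1\le E^2$,
\[
Z\,\KL(\tilde q/Z\|p)\le\int\big(\tilde q\log(\tilde q/p)-\tilde q+p\big)\le\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $I(x)=\{k:\bar f_k(x)\ge\epsilon^2\bar f(x)\}$. The first cell $Q_0$ consists of the points where $|T_k(x)|>3L/c_0$ for some $k\in I(x)$. By Equation~\ref{eq:tail}, $\int_{Q_0}\bar f=\epsilon^{-2}O(\epsilon^3)$. I always discard this cell, with $b_{Q_0}=1$.

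Split the remaining points according to the value $I$ of $I(x)$. On each piece fix $j\in I$ and use the coordinates
\[
z=\big((\log(h_k/h_j))_{k\in I\setminus\{j\}},\ (T_k)_{k\in I}\big)\in\R^{m_I},\qquad m_I=|I|-1+\sum_{k\in I}d_k\le m.
\]
The function $\log(\bar f_k/h_k)$ is Lipschitz in $T_k$. It follows that $|z|=O(L)$ on this piece and that $\log(\bar f/h_j)$ is Lipschitz in $z$. Divide the piece into $O(L^{m_I})$ cells using cubes of side $s_0$ in $z$. Let $W_Q$ be spanned by $\log(h_j/\bar f)$ and the polynomials in $z$ of degree at most $\lceil L\rceil$. The piece contributes $O(L^{2m_I})$ dimensions.

Given $p$, let $p_I=\sum_{k\in I}w_kf_{k,\eta_k}$. On this piece $0\le p-p_I\le\epsilon^2\bar f$, and $\log(p_I/h_j)$ has the form $G(z)$ of Lemma~\ref{lem:analytic}(ii). If $p_I\ge\epsilon\bar f$ throughout a cell, then $|\log p-\log p_I|\le\epsilon$ there, so the cell can be fitted with $|E|=O(\epsilon)$. Otherwise, since $\log(p_I/\bar f)$ is uniformly Lipschitz in $z$, the cell can be discarded with $b_Q=O(\epsilon)$. Thus $\Delta=O(\epsilon)$, and Lemma~\ref{lem:cells} applies.
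\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}(a)}
\label{app:sharp}
For $u\in\R^n$, I append $u_K=0$ when evaluating $\osc(u)$, and I write
\[
g(u)=\log\Big(1+\sum_{k\le n}e^{u_k}\Big).
\]
For a frequency $\xi\in\R^n$, I instead append $\xi_K=-\sum_{k\le n}\xi_k$ and put $\|\xi\|_*=\sum_{k\le K}|\xi_k|$. Then
\begin{equation}
\max\{\ip{\xi}{s}:\osc(s)\le\beta\}=\beta\|\xi\|_*/2. \label{eq:dual}
\end{equation}
Splitting into orthants shows that the unit ball of $\|\cdot\|_*$ has volume
\[
v_n=2^{-n}\sum_{j=0}^n\binom nj\frac1{j!(n-j)!}=\frac1{2^nn!}\binom{2n}{n}.
\]
Also $\int(1-V)_+^n\,dy=|P|\int_0^1nr^{n-1}(1-r)^n\,dr=|P|/\binom{2n}n$. Therefore the convex set $\Omega=\{(y,\xi):V(y)+\pi\|\xi\|_*\le1\}$ has volume
\begin{equation}
|\Omega|=\frac{v_n}{\pi^n}\int(1-V)_+^n\,dy=\frac{|P|}{n!\,(2\pi)^n}. \label{eq:volume}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
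Fix $0<\delta<1$ and $0<\beta<\pi$. Where $|I(x)|<K$, keep the construction of Appendix~\ref{app:upper}, which costs $O(L^{2n-2})$ dimensions. On the remaining piece $\|t\|_\infty\le3L$ for large $L$. Divide it using the grid of cubes of side $\delta L$ in $t$. The number of cubes is bounded for fixed $\delta$, and I write $Q$ for both a cube and its cell. Include all the functions $\log(f_j/\bar f)$ in $W_Q$, so that it suffices to approximate $\log(p/f_j)$ for some $j$.

Given $p$, put $a_k=\log(w_k/w_K)+\kappa_k$, so that $\log(p/f_K)=g(a+t)$. Call $Q$ \emph{far} if $\osc(a+t)\ge2\delta L$ at its center, and \emph{near} otherwise. I construct a space for each case. Neither space depends on $p$, and $W_Q$ includes both.

\emph{Far cubes.} Differences of coordinates change by at most $\delta L$ between the center and any point of $Q$. Hence, for some $k$, the ratio $r=w_kf_k/\sum_{i\ne k}w_if_i$ is at most $e^{-\delta L}$ throughout the cell. Choose $j\ne k$ and put $z=(\log(f_i/f_j))_{i\ne j,k}\in\R^{n-1}$. Then
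\[
\log(p/f_j)=G(z)+\log(1+r),\qquad r=w_k(f_k/f_j)e^{-G(z)},
\]
with $G$ as in Lemma~\ref{lem:analytic}(ii). Replace $G$ and $e^{-G}$ by their Taylor polynomials on $O(L^{n-1})$ fixed cubes of side $s_0$. Replace $\log(1+r)$ by its Taylor polynomial of degree $J=\lceil1/\delta\rceil$. The total error is $O(\epsilon)$. The approximant is a polynomial of degree at most $J$ in $f_k/f_j$, whose coefficients are piecewise polynomials in $z$ of degree at most $J\lceil L\rceil$. Over all $j$ and $k$, these functions span $O(L^{2n-2})$ dimensions.

\emph{Near cubes.} Now $\osc(a+t)\le3\delta L$ throughout $Q$, so $p\le Ke^{3\delta L}\min_kf_k$ on the cell. With $V_Q=\inf_QV$, the hypothesis on $\omega$ gives
\begin{equation}
\int_Qp\,d\mu=O\big(e^{3\delta L-V_Q}\big). \label{eq:mass}
\end{equation}
Put $\rho_Q=(L-V_Q)_++4\delta L$ and $\ell=\delta L+2L^{2/3}$. Let $\chi$ be the indicator of the cube of side $\ell$ concentric with $Q$, convolved with the standard Gaussian density. This function is entire, and $|\chi(t+is)|\le e^{|s|^2/2}\chi(t)$. Let $\Phi(t)=\chi(t)g(a+t)$. Shifting the contour of integration, using Lemma~\ref{lem:analytic}(i) and Equation~\ref{eq:dual}, gives
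\[
|\hat\Phi(\xi)|=O(L^{n+1})\,e^{-\beta\|\xi\|_*/2},\qquad \hat\Phi(\xi):=\int\Phi(t)e^{-i\ip{\xi}{t}}dt.
\]

For $t\in Q$ one has $1-\chi(t)=O(e^{-L^{4/3}/2})$, and $\chi(t+\ell j)\le e^{-L^{4/3}\|j\|_\infty^2/2}$ for $j\in\Z^n\setminus\{0\}$. So the periodization $\sum_j\Phi(t+\ell j)$ is within $O(e^{-L^{4/3}/3})$ of $g(a+t)$ on $Q$. Its Fourier coefficients are $\ell^{-n}\hat\Phi(\xi)$ for $\xi\in(2\pi/\ell)\Z^n$. Keeping the frequencies with $\beta\|\xi\|_*\le\rho_Q$ gives a real trigonometric polynomial with error
\[
|E|\le L^{O(1)}e^{-\rho_Q/2}\le1
\]
for large $L$. By Equation~\ref{eq:mass}, $\int_QpE^2\le L^{O(1)}e^{-\delta L}\epsilon$. These trigonometric polynomials span
\[
(1+o(1))\,v_n\Big(\frac{\delta L\,\rho_Q}{2\pi\beta}\Big)^n
\]
real dimensions.

\emph{Counting.} Lemma~\ref{lem:cells} applies with $\Delta=O(\epsilon)$. Write $Q=LQ'$, where the cubes $Q'$ have side $\delta$ and lie in $[-4,4]^n$. Then
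\[
\limsup_{\epsilon\downarrow0}\frac{d(\epsilon)}{L^{2n}}\le\frac{v_n}{(2\pi\beta)^n}\sum_{Q'}\delta^n\big((1-V_{Q'})_++4\delta\big)^n.
\]
Since $V$ is lower semicontinuous, the reverse Fatou lemma bounds the upper limit of the sum, as $\delta\downarrow0$, by $\int(1-V)_+^n$. Letting $\beta\uparrow\pi$ gives the bound $|\Omega|/(2\pi)^n$, and Equation~\ref{eq:volume} completes the proof.
\end{proof}

\section{Proofs of the lower bounds and of Theorem~\ref{thm:sharp}(c)}
\label{app:lower}
An exponential family of order $d$ that approximates $\Fmix$ yields a space of functions of the mixture parameters, of dimension $d+O(1)$. I show that this space nearly contains many of the Gaussian wave packets
\[
\phi_{y,\xi}(u)=\pi^{-n/4}e^{i\ip{\xi}{u}-|u+y|^2/2},\qquad u,y,\xi\in\R^n,
\]
each of which has unit $L^2$ norm. The first step is to build these packets from translates of $g$.

\begin{lemma}
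\label{lem:packet}
Fix $R,\delta>0$. For all large $L$, every translate $\mathcal L$ of $L^{-2}\Z^n$, and all $|y|,|\xi|\le RL$, there are coefficients $c_t$, indexed by the $t\in\mathcal L$ with $|t-y|\le\delta L$, such that
\[
\sum_t|c_t|\le e^{\pi\|\xi\|_*/2+\delta L},\qquad \sup_{|u|\le RL}\Big|\sum_tc_t\,g(u+t)-\phi_{y,\xi}(u)\Big|\le e^{-L}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal D=(\partial_1+\cdots+\partial_n)\partial_1\cdots\partial_n$. Differentiation and the Dirichlet integral give
\[
\varrho(u):=(-1)^{n-1}\mathcal Dg(u)=\frac{n!\,e^{u_1+\cdots+u_n}}{(1+\sum_{k\le n}e^{u_k})^{n+1}},\qquad \hat\varrho(\nu)=\prod_{k=1}^K\Gamma(1-i\nu_k).
\]
The function $1/\hat\varrho$ is entire. By Stirling's formula, on any strip $|\operatorname{Im}\nu|\le M$ it is bounded by a polynomial in $|\nu|$ times $e^{\pi\|\operatorname{Re}\nu\|_*/2}$. Define
\[
\psi_0(t)=\frac{e^{-i\ip{\xi}{y}}}{\pi^{n/4}(2\pi)^{n/2}}\int_{\R^n}\frac{\exp\{-\frac12\sum_{k\le n}(\nu_k-\xi_k)^2-i\ip{\nu}{t-y}\}}{\hat\varrho(\nu)}\,d\nu,
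\]
and let $\psi=\mathcal D\psi_0$. For any fixed $M>0$, move the contour to $\operatorname{Im}\nu=-M(t-y)/|t-y|$, or leave it in place if $t=y$. This gives
\begin{equation}
|\psi(t+is)|\le L^{O(1)}\exp\{\pi\|\xi\|_*/2+|s||\xi|-M|t-y|\},\qquad|s|\le1. \label{eq:psi}
\end{equation}
The same bound holds for $\psi_0$ and each of its derivatives. Integration by parts and Fubini's theorem now give
\[
\int g(u+t)\psi(t)\,dt=\int\varrho(u+t)\psi_0(t)\,dt=\phi_{y,\xi}(u).
\]

If $|s|\le1$, then $\osc(s)\le2<\pi$. By Lemma~\ref{lem:analytic}(i) and Equation~\ref{eq:psi}, the Fourier transform of $t\mapsto g(u+t)\psi(t)$ is therefore at most $e^{O(L)-|\nu|}$. Put $c_t=L^{-2n}\psi(t)$. By Poisson summation, $\sum_{t\in\mathcal L}c_tg(u+t)$ differs from the integral by at most $e^{O(L)-2\pi L^2}$. The terms with $|t-y|>\delta L$ contribute at most $L^{O(1)}e^{\pi\|\xi\|_*/2-M\delta L}$, which is below $e^{-2L}$ if $M$ is chosen large enough. Equation~\ref{eq:psi} also gives the bound on $\sum_t|c_t|$.
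\end{proof}

Return to the setting of Theorem~\ref{thm:rate}. On $\bigcap_k\mathcal S_k$, define $t_k=\log(h_k/h_K)-\kappa_k$, $T=(T_1,\ldots,T_K)$, and $z=(t,T)\in\R^m$. Let $\underline f=\min_k\min_{\eta\in\Theta_k}f_{k,\eta}$, which is at most every $p\in\Fmix$, and let $\omega$ be the image of $\underline f\mu$ under $z$. For fixed components with $h_k=f_k$, this is the overlap measure of Section~\ref{sec:theory}.

The mixtures can be parameterized by $\theta=(a,\eta)\in\R^n\times\prod_k\Theta_k$ so that, on the common support,
\begin{align}
\log p_\theta&=\log h_K+\ip{\eta_K}{T_K}-\log Z(\theta)+g\big(u(\theta,T)+t\big),\label{eq:logp}\\
u_k(\theta,T)&=a_k+\ip{\eta_k}{T_k}-\ip{\eta_K}{T_K},\nonumber
\end{align}
where $Z(\theta)$ is the normalizing constant.

\begin{lemma}
\label{lem:sample}
Suppose that $\omega(dz)\ge ce^{-V(z)}dz$, where $c>0$ and $V$ is the gauge of a compact convex subset of $\R^m$ containing the origin. Fix $R>0$ and $0<\delta<1/5$, and let $B=\{|a|\le RL\}\times\prod_k\Theta_k$. For large $L$ there are a set $B'\subseteq B$ with $|B\setminus B'|=o(1)$, a translate $\mathcal L'$ of $L^{-2}\Z^{m-n}$, and a complex space $Y$ of bounded measurable functions on $B'$ with $\dim Y\le d(\epsilon)+d_K+2$, with the following property. If $T\in\mathcal L'$ and
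\begin{equation}
V(t,T)+\pi\|\xi\|_*\le(1-5\delta)L\quad\text{whenever }|t-y|\le\delta L, \label{eq:admissible}
\end{equation}
then $\theta\mapsto\phi_{y,\xi}(u(\theta,T))$ is within $2e^{-\delta L}$ of $Y$ in the supremum norm on $B'$.
\end{lemma}
\begin{proof}
Let $\mathcal E$ attain $d(\epsilon)$. The set $B$ is compact, and $\theta\mapsto p_\theta$ is Hellinger continuous by Scheff\'e's lemma. Hence there is a measurable choice $q_\theta\in\mathcal E$, taking finitely many values, with $H^2(p_\theta,q_\theta)\le2\epsilon$ on $B$. The part of $q_\theta$ that is absolutely continuous with respect to $\mu$ has a density of the form
\[
\tilde q_\theta=h_0\exp\{\ip{\zeta(\theta)}{S}-A(\zeta(\theta))\}.
\]
Put $E(\theta,x)=\log(\tilde q_\theta(x)/p_\theta(x))\in[-\infty,\infty)$. Since $\min(E^2,1)$ is at most a constant times $(e^{E/2}-1)^2$, and $p_\theta\ge\underline f$,
\begin{equation}
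\int_B\int\min\big(E(\theta,x)^2,1\big)\,\underline f(x)\,d\mu(x)\,d\theta=O(L^n\epsilon). \label{eq:trunc}
\end{equation}

Choose a uniformly random translate $\mathcal L\times\mathcal L'$ of $L^{-2}\Z^m$. For each of its points $z$ with $V(z)\le L$, draw $x_z$ from the regular conditional distribution of $\underline f\mu$ given $z(x)=z$. Because $\omega\ge ce^{-V}dz$, almost surely $z(x_z)=z$ at all these points. The same inequality and Equation~\ref{eq:trunc} give
\[
\mathbb E\int_B\sum_ze^{-V(z)}\min\big(E(\theta,x_z)^2,1\big)\,d\theta=O(L^{2m+n}\epsilon).
\]
Fix an outcome that satisfies this bound and has $z(x_z)=z$ throughout. Let $B'$ be the set of $\theta$ for which the inner sum is at most $e^{\delta L}\epsilon$. By Markov's inequality, $|B\setminus B'|=o(1)$. If $\theta\in B'$ and $V(z)\le(1-2\delta)L$, then $\min(E^2,1)\le e^{V(z)-L+\delta L}<1$, so
\begin{equation}
|E(\theta,x_z)|\le e^{(V(z)-L+\delta L)/2}. \label{eq:node}
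\end{equation}
In particular, $h_0(x_z)>0$ at these points.

Let $Y$ be spanned by $1$, the coordinates of $\zeta(\theta)$, the coordinates of $\eta_K$, and $\log Z(\theta)-A(\zeta(\theta))$. At each such point $z=(t,T)$, Equation~\ref{eq:logp} shows that $\theta\mapsto g(u(\theta,T)+t)+E(\theta,x_z)$ belongs to $Y$. Condition~\ref{eq:admissible} forces $y$, $\xi$, $T$, and $u(\theta,T)$ to be $O(L)$, so Lemma~\ref{lem:packet} applies with a larger fixed $R$. By that lemma and Equation~\ref{eq:node}, the distance from the packet to $Y$ is at most
\[
e^{-L}+e^{\pi\|\xi\|_*/2+\delta L}\sup_{|t-y|\le\delta L}e^{(V(t,T)-L+\delta L)/2}\le e^{-L}+e^{-\delta L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Here $m=n$ and $u=\theta=a$. Let $\Omega_0$ be a compact subset of the interior of $\Omega$. On that interior, the convex homogeneous function $V(y)+\pi\|\xi\|_*$ is continuous and less than one. So for small enough $\delta$, Condition~\ref{eq:admissible} holds for all $(y,\xi)\in L\Omega_0$.

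Apply Lemma~\ref{lem:sample} with $R=1+\max_{y\in P}|y|$. Extend the functions in $Y$ by zero, and let $\Pi$ be the orthogonal projection of $L^2(\R^n)$ onto $Y$. For $(y,\xi)\in L\Omega_0$, the packet $\phi_{y,\xi}$ has norm $o(1)$ outside $B'$, and on $B'$ its $L^2$ distance from $Y$ is at most $2|B|^{1/2}e^{-\delta L}$. Thus $\|\Pi\phi_{y,\xi}\|^2\ge1-o(1)$ uniformly.

By Plancherel's theorem in $\xi$, any unit vector $v\in L^2(\R^n)$ satisfies $\iint|\ip{v}{\phi_{y,\xi}}|^2\,d\xi\,dy=(2\pi)^n$. Summing over an orthonormal basis of $Y$ gives
\[
(2\pi)^n\big(d(\epsilon)+2\big)\ge\iint_{L\Omega_0}\|\Pi\phi_{y,\xi}\|^2\,d\xi\,dy\ge(1-o(1))L^{2n}|\Omega_0|.
\]
Let $|\Omega_0|\uparrow|\Omega|$ and use Equation~\ref{eq:volume}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
Let $P=\{t:\osc(t)\le1\}$. Splitting according to which of the $K$ coordinates is smallest divides $P$ into $K$ unimodular images of the unit cube, so $|P|=K$. With $\kappa=0$,
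\[
\int e^{\osc(t)}\,d\omega\le\int\max_kf_k\,d\mu\le K,
\]
and part (a) gives the upper bound.

For equality, take $\mathcal X=\R^n$ with Lebesgue measure, append $x_K=0$, and let
\[
f_k(x)=C_k\,e^{x_k-\max_{j\le K}x_j}(1+|x|)^{-n-1},
\]
where $C_k$ normalizes the density. With $\kappa_k=\log(C_k/C_K)$ one has $t(x)=x$, and the density of $\omega$ is at least a constant times $e^{-\osc(x)}(1+|x|)^{-n-1}$. Part (b) therefore applies to $rP$ for every $0<r<1$. Let $r\uparrow1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
Take $\mathcal X=\R^m$ with Lebesgue measure and coordinates $x=(t,T_1,\ldots,T_K)$. Let $h_K=e^{-2|x|}$, let $h_k=e^{t_k-2|x|}$ for $k\le n$, and let each $\Theta_k$ be the closed unit ball. Since $|t_k+\ip{\eta_k}{T_k}|\le\sqrt2|x|$, the hypothesis of Theorem~\ref{thm:rate} holds, and $\underline f\ge ce^{-4|x|}$ for some $c>0$.

Apply Lemma~\ref{lem:sample} with $\kappa=0$, $V(z)=4|z|$, and $R=\delta$. For a small enough fixed $\delta$, Condition~\ref{eq:admissible} holds whenever $|T|,|\xi|\le\delta L$ and $|y|\le4n\delta L$. For such $T$, one has $|u(\theta,T)|\le3n\delta L$ on $B$. Hence
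\[
\int_{|y|\le4n\delta L}\phi_{y,\xi}(u)\,dy=(4\pi)^{n/4}e^{i\ip{\xi}{u}}+o(1)
\]
uniformly for these values of $u$. The supremum distance to $Y$ is a continuous seminorm, so the bound of Lemma~\ref{lem:sample} can be integrated over $y$. It follows that $e^{i\ip{\xi}{u(\theta,T)}}$ is within $o(1)$ of $Y$, uniformly over $T\in\mathcal L'$ and $\xi$ with $|T|,|\xi|\le\delta L$. Moving $T$ by $O(L^{-2})$ changes this function by $O(1/L)$, so the same is true for every $T$ with $|T|\le\delta L/2$.

These functions are the plane waves $e^{i\ip{\nu}{\theta}}$ with $\nu=(\xi,\xi_1T_1,\ldots,\xi_KT_K)$. The set $\Xi$ of such frequencies has volume
\[
|\Xi|=\int_{|\xi|\le\delta L}\int_{|T|\le\delta L/2}\prod_{k=1}^K|\xi_k|^{d_k}\,dT\,d\xi=c_1L^{2m-n}
\]
with $c_1>0$. Let $\Pi$ be the orthogonal projection of $L^2(B')$ onto $Y$. Plancherel's theorem, applied to an orthonormal basis of $Y$, gives
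\[
(2\pi)^m\dim Y\ge\int_\Xi\big\|\Pi e^{i\ip{\nu}{\cdot}}\big\|^2\,d\nu\ge(1-o(1))\,|\Xi|\,|B'|.
\]
Since $|B'|$ is at least a positive constant times $L^n$ and $\dim Y\le d(\epsilon)+d_K+2$, it follows that $d(\epsilon)$ is at least a positive constant times $L^{2m}$.
\end{proof}

\end{document}
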